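\documentclass{llncs}
\usepackage{amsmath,amssymb}
\def\Var{{\rm Var}}
\def\opt{{\rm opt}}
\def\sg{{\rm sg}}

\begin{document}
\title{Calibration with Changing Checking Rules under Very Fine Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suitable deterministic forecasts become calibrated when they are rounded at
random. We determine how fine this rounding may be. Calibration for checking
rules with side information is possible with precision $\Delta_n$ at step $n$
if and only if $\log\log(1/\Delta_n)=o(\log n)$, and it then holds uniformly
over all rules. Earlier bounds required $n\Delta_n\to\infty$. When forecasts
and $k$-dimensional signals are rounded to a common grid, we show that
calibration error plus rounding error has optimal order
$n^{1-1/(k+2+\theta)+o(1)}$. Here $\theta\in(0.418,0.71]$ is a constant of the
sign preservation game. The theorem of Trunov and V'yugin corresponds to
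$\theta=1$.
\end{abstract}

\section{Introduction}

A forecaster who reports probabilities day after day can be tested without any
model of the data. One selects days by some rule and compares the average
forecast on these days with the average outcome. Following Dawid~\cite{Daw},
the forecaster is called calibrated if the two agree in the long run.

Oakes~\cite{Oak} observed that every deterministic forecaster fails this test on
some sequence. Foster and Vohra~\cite{FV} proved that a randomized forecaster
can pass it. Kakade and Foster~\cite{KF} found that it suffices to compute a
deterministic forecast and round it at random to a grid of mesh $\Delta$. Such
almost deterministic procedures were studied further by Foster and
Hart~\cite{FH}.

Trunov and V'yugin~\cite{TV} extended this method to real outcomes $S_i$ and to
checking rules $I$ that depend on a rounded forecast $\tilde p_i$ and a
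randomized $k$-dimensional signal $\tilde x_i$. Their main theorem gives, for
each rule and with probability one,
\begin{equation}\label{cal}
\frac1n\sum_{i=1}^n I(\tilde p_i,\tilde x_i)(S_i-\tilde p_i)\to0,
\end{equation}
while the variances of the randomizations tend to zero. Their proof bounds the
expected sum by a quantity of order
\begin{equation}\label{old}
\Delta n+\sqrt{n/\Delta^{k+1}}.
\end{equation}
This leads to the exponent $1-1/(k+3)$; see also~\cite{VT}. Even for $k=0$, the
bound is void when $\Delta\le1/n$.

For unrestricted randomization much more is now known. Qiao and
Valiant~\cite{QV} introduced the sign preservation game to prove a lower bound.
Dagan et al.~\cite{DDF} used a variant of it to bring the cumulative error below
$n^{2/3}$, and explicit exponents followed~\cite{DF,Chen}. Zou~\cite{Zou} and
Noarov~\cite{Noa} expressed the optimal exponent $\gamma$ through this game, and
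Noarov proved $0.58008<\gamma\le200/329$. These theorems do not bound the
distance between the random forecast and a deterministic one. To our knowledge,
(\ref{old}) has not been improved under that constraint.

Our goal is to find what this constraint costs. We show that the rounding may be
finer than any power of $1/n$, and we locate the exact threshold. We also
replace $k+1$ in (\ref{old}) by $k+\theta$, with $\theta\le0.71$, in a range of
$\Delta$ that contains the best tuning. Both results come with matching lower
bounds.

We use the following protocol, which covers the algorithms of~\cite{KF,TV}.

\smallskip
\noindent{\bf FOR} $i=1,2,\dots$\\
A signal $x_i$ is revealed.\\
From $x_1,S_1,\dots,S_{i-1},x_i$, {\it Forecaster} computes a number $p_i$ and
a distribution $\pi_i$ on $[0,1]$ with mean $p_i$.\\
An outcome $S_i\in[0,1]$ is revealed.\\
The rounded forecast $\tilde p_i$ is drawn from $\pi_i$, independently of all
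other draws.\\
{\bf ENDFOR}
\smallskip

Section~\ref{upper} states the theorems and constructs the algorithms.
Section~\ref{lower} proves the lower bounds, and Section~\ref{trade} returns to
the trading problem of~\cite{TV}. The Appendix states the results we take from
other papers.

\section{Computing finely rounded forecasts}\label{upper}

An algorithm has {\it precision} $\Delta$ if $|\tilde p_i-p_i|\le\Delta$ always.
A {\it checking rule} is the indicator $I$ of a Borel set of pairs (forecast,
signal). A {\it randomization} of a number is a random variable with that mean.
We write $\log$ for the binary logarithm.

\begin{theorem}\label{T1}
Let $k\ge0$ and $1/4\ge\Delta_1\ge\Delta_2\ge\dots>0$. Consider the condition
\begin{equation}\label{cond}
\log\log(1/\Delta_n)=o(\log n).
\end{equation}
{\rm(i)} If (\ref{cond}) holds, there are an algorithm with
$|\tilde p_n-p_n|\le\Delta_n$ and independent randomizations of the signal
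coordinates, with variances tending to zero, such that for all sequences of
outcomes and of signals in $[0,1]^k$, with probability one,
$$
\sup_I\Big|\frac1n\sum_{i=1}^nI(\tilde p_i,\tilde x_i)(S_i-\tilde p_i)\Big|\to0 .
$$
{\rm(ii)} If (\ref{cond}) fails, then for every algorithm with
$\Var(\tilde p_n)\le\Delta_n^2$ there are a binary sequence and a single rule,
ignoring the signals, for which (\ref{cal}) fails with positive probability.
\end{theorem}

For example, $\Delta_n=2^{-(\log n)^{100}}$ is admissible for large $n$.

To state rates, let the signals take $M$ values and put
$$
{\cal E}_t(I)=\sum_{i=1}^tI(\tilde p_i,x_i)(S_i-\tilde p_i),\qquad
R(n,M,\Delta)=\inf\sup E|{\cal E}_t(I)| .
$$
The infimum is over algorithms of precision $\Delta$. The supremum is over
sequences, rules and times $t\le n$. The argument behind (\ref{old}) gives
$R=O(\Delta n+\sqrt{nM/\Delta})$.

Our rates involve the {\it sign preservation game with reuse}~\cite{DDF}. It is
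played on a board of $N$ cells in a row, initially empty. Pointer either stops
or requests an empty cell. Labeler may then erase any minuses to the left of
this cell and any pluses to its right, and must write a sign in it. Let
$\opt(N,s)$ be the number of signs that Pointer can force to be on the board
with at most $s$ requests. Both players have optimal deterministic strategies.
Put
$$
b(a)=\lim_{N\to\infty}\log_N\opt(N,\lfloor N^a\rfloor),\qquad
\theta=\max_{a\ge0}\,(2b(a)-a).
$$
Appendix~\ref{game} shows that $0.418<\theta\le0.71$ and
\begin{equation}\label{theta}
\opt(N,s)\le2\sqrt{sN^\theta}.
\end{equation}

\begin{theorem}\label{T2}
Let $m,N\ge2$, $n=Mm$, $\Lambda=\log N/\log m$ and $R=R(n,M,1/N)$. Fix
$\epsilon\in(0,1)$. Below, $C$ is an absolute constant.

\noindent{\rm(a)} $R\le CM\big(\sqrt{mN^\theta}\log^2m+N+m/N\big)$. If
$N\ge N_0(\epsilon)$ and $m\ge N^{2-\theta}$, then
$R\ge M\sqrt{mN^{\theta-\epsilon}}$.

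\noindent{\rm(b)} If $\Lambda\ge\Lambda_0(\epsilon)$, then
$$
\tfrac1{80}\,n\,m^{-(1+\epsilon)/\log\Lambda}\le R\le
C\,n\,m^{-(1-\epsilon)/\log\Lambda}.
$$
Moreover, an algorithm of precision $1/N$ keeps
$\max_{t\le n}\sup_I|{\cal E}_t(I)|$ below the right-hand side plus
$\sqrt{n\ln(2/\delta)}$ with probability at least $1-\delta$.

\noindent{\rm(c)} $R\le C_\epsilon Mm^{\gamma+\epsilon}N^{1-\gamma}$, where
$C_\epsilon$ depends only on $\epsilon$.
\end{theorem}

The bounds in (a) match up to a factor $N^{o(1)}$ when
$1/(2+\theta)\le\Lambda\le1/(2-\theta)$. By (b), every polynomially small
precision allows a polynomial rate of convergence. By (c), the rate
$n^{\gamma+o(1)}$ of~\cite{Noa,Zou} remains available when $M$ and $N$ grow as
$n^{o(1)}$.

We prove the upper bounds of Theorem~\ref{T2} first, and then pass to real
signals and an infinite horizon.

\subsection{Reduction to one signal value}\label{red}

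Run a separate copy of an algorithm for each signal value, and restart a copy
whenever it has made $m$ steps. At most $2M$ copies are started. The summands of
${\cal E}_t(I)$ are independent, so
$E|{\cal E}_t(I)|\le|E{\cal E}_t(I)|+\sqrt n$. Each upper bound in
Theorem~\ref{T2} absorbs the term $\sqrt n\le M\sqrt m$. It therefore suffices
to bound $|E{\cal E}_t(I)|$ for $M=1$ and $t\le m$.

Call $0,\dots,N$ {\it sites}, and let {\it edge} $j$ join the sites $j-1$ and
$j$. The next two algorithms use the rounding of~\cite{KF}. At each step they
choose an edge $j$ and a number $\lambda\in[0,1]$, and put
$p_i=(j-1+\lambda)/N$. This is rounded to $j/N$ with probability $\lambda$, and
to $(j-1)/N$ otherwise.

The residual $r=S_i-p_i\in[-1,1]$ {\it contributes} $(1-\lambda)r$ to site $j-1$
and $\lambda r$ to site $j$. Let $\mu_t(v)$ be the total contribution to site
$v$ after $t$ steps. Then
\begin{equation}\label{basic}
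|E{\cal E}_t(I)|\le\|\mu_t\|_1+\frac mN,\qquad
\mu_t(0)\ge-\frac mN,\qquad \mu_t(N)\le\frac mN .
\end{equation}
The last two inequalities hold because $r\ge-1/N$ on edge $1$ and $r\le1/N$ on
edge $N$.

\subsection{Moderately fine grids}

We first show that on one edge the forecaster can choose the sign of its error,
apart from negative amounts released on the left and positive amounts released
on the right. The update is the Prod rule~\cite{CMS}, whose use for one-sided
regret bounds goes back to~\cite{EKMW}.

\begin{lemma}\label{run}
For every $L\ge1$ there is a rule for choosing $\lambda$ during $L$ steps such
that, for any residuals in $[-1,1]$, each step satisfies
$$
(1-\lambda)r=X'-X-\alpha,\qquad \lambda r=Y'-Y+\beta-\kappa .
$$
Here $X,Y$ start at zero and primes denote values after the step. Always
$X,Y\ge0$, $X+Y\le4\sqrt L\log m$, $\alpha,\beta\in[0,1]$ and
$\kappa\in[0,1/m]$. If $\alpha>0$, then $X'=Y'=\beta=0$.
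\end{lemma}
{\it Proof.} Let $\eta=1/(2\sqrt L)$ and start with $\lambda=1/m$. Let
$\lambda'$ be the point of $[1/m,1]$ nearest to $\lambda^*=\lambda(1+\eta r)$.
Put
$$
X'=(X+(1-\lambda)r)_+,\quad Y=\frac{\lambda-1/m}\eta,\quad
\beta=\frac{(\lambda^*-1)_+}\eta,\quad\kappa=\frac{(1/m-\lambda^*)_+}\eta,
$$
and define $\alpha$ by the first identity. Both identities hold and
$\alpha\in[0,1]$. The bounds on $\beta$ and $\kappa$ follow from
$(1-\eta)/m\le\lambda^*\le1+\eta$.

The function $\psi(\lambda)=(\ln(m\lambda)-\lambda+1/m)/\eta$ is concave,
vanishes at $1/m$, increases strictly on $(0,1]$ and is largest at $1$. We show
by induction that after $t$ steps
$$
\psi(\lambda)\le X\le\psi(\lambda)+\eta t .
$$
The inequality $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$ gives
$\psi(\lambda')\ge\psi(\lambda^*)\ge\psi(\lambda)+(1-\lambda)r-\eta$. Since also
$\psi(\lambda')\ge0$, the upper bound is preserved. The lower bound is trivial
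if $\lambda'=1/m$. Otherwise $\lambda'\le\lambda^*$, and the tangent at
$\lambda$ gives $\psi(\lambda')\le\psi(\lambda)+(1-\lambda)r\le X'$.

Hence $X+Y\le(\ln m+1)/\eta+\eta L\le4\sqrt L\log m$. If $\alpha>0$, then
$X'=0$. This forces $\lambda'=1/m$, and so $Y'=\beta=0$. \qed

\smallskip
Call this rule a {\it positive run} of length $L$. Its {\it holdings} are $X$ at
the left site and $Y$ at the right site. Its {\it overflows} are $-\alpha$ at
the left site and $\beta$ at the right site. A {\it negative run} is obtained by
exchanging the sites and changing all signs. Its holdings are nonpositive. For
both kinds of run, left overflows are nonpositive and right overflows are
nonnegative.

We let Labeler choose the signs of the runs. As in~\cite{DDF,Chen}, boards at
geometrically growing scales are used together. Here the forecaster cannot mix
distant forecasts, so it walks along the grid.

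\begin{lemma}\label{walk}
There is an algorithm with
$\|\mu_t\|_1=O(\sqrt{mN^\theta}\log^2m+N+m/N)$ for all $t\le m$.
\end{lemma}
{\it Proof.} We keep a current edge $j$, initially $1$, and balances $G(v)$,
initially zero. Each edge has a slot for each level $\ell\ge0$. A slot is empty
or stores a run of length $2^\ell$, finished or not. Each level has two boards,
$(\ell,+)$ and $(\ell,-)$, whose cells are the $N$ edges. On them Labeler plays
optimally for $s_\ell=\lfloor6m/2^\ell\rfloor$ requests. One step is as follows.
\begin{enumerate}
\item If edge $j$ has no unfinished run, let $\ell$ be its lowest empty slot.
Let $\tau$ be the sign of its run in slot $\ell-1$, with $\tau=+$ if $\ell=0$.
If cell $j$ of board $(\ell,\tau)$ is empty, request it. Start a run in slot
$\ell$ with the sign now in that cell.
\item Make one step of the unfinished run at $j$ and add its overflows to $G$.
If the run is now finished, add its holdings to $G$ as well.
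\item If $j<N$ and $G(j)>0$, delete the negative runs at $j$ and move to $j+1$.
If instead $j>1$ and $G(j-1)<0$, delete the positive runs at $j$ and move to
$j-1$.
\end{enumerate}
Two properties hold between steps:
\begin{itemize}
\item[(A)] $G(v)\ge0$ for $0<v<j$, and $G(v)\le0$ for $j\le v<N$;
\item[(B)] no negative run is stored left of $j$, and no positive run right of
$j$.
\end{itemize}
Suppose the current run is positive, $j>1$, and $G(j-1)$ becomes negative. Then
$\alpha>0$, so the run has zero holdings and $G(j)$ is unchanged. Negative runs
are symmetric. Thus the two conditions in item 3 exclude each other, and (A) and
(B) are preserved. Also, an unfinished run is deleted only when its holdings are
zero. Consequently $\mu_t$ is the sum of $G$, the holdings of the stored
unfinished runs, and a vector of norm at most $1$ made of the terms $\kappa$.

We claim that, for $v<N$, the balance $G(v)$ is at most $1$ plus the holdings at
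$v$ of the stored finished positive runs. For $v=0$ this holds because overflows
there are nonpositive and positive runs at edge $1$ are never deleted. Let $v>0$
and $G(v)>0$, so that $j>v$. Just before the last step made on edge $v$ we had
$G(v)\le0$. Since then, $G(v)$ has been raised only by one overflow and by
holdings of positive runs finished on the edges $v$ and $v+1$. These runs are
still stored, because the walk has not moved left from either edge in the
meantime. This proves the claim.

The claim, its mirror image and (\ref{basic}) give
\begin{equation}\label{sum}
\|\mu_t\|_1\le2N+2+2m/N+4\log m\sum_\ell2^{\ell/2}n_\ell ,
\end{equation}
where $n_\ell$ is the number of stored runs of level $\ell$.

Next we check that no board exceeds its budget. This is clear at level $0$. Let
$\ell\ge1$, and let $F\le m/2^{\ell-1}$ be the number of runs of level $\ell-1$
that are ever finished. Each request on board $(\ell,+)$ has a {\it witness},
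namely the finished positive run in slot $\ell-1$ of the requested edge.

Consider consecutive requests on this board, at edges $j_1$ and $j_2$. The edges
differ, since cell $j_1$ is still occupied. If $j_2<j_1$, then by (B) the first
witness was deleted between the requests. If $j_2>j_1$, then by (B) the second
witness was started between them. Each run is started once and deleted at most
once. So, if the board is used at all, it receives at most
$1+2F\le3F\le s_\ell$ requests, and $\ell\le1+\log m$. The board $(\ell,-)$ is
symmetric.

Finally, every stored run still has its sign on its board. Indeed, a plus can be
erased only by a request to its left, and then by (B) its edge stores no
positive run. Minuses are symmetric. Therefore
$n_\ell\le2\,\opt(N,s_\ell)\le4\sqrt{6mN^\theta/2^\ell}$ by (\ref{theta}).
Substitution in (\ref{sum}) proves the lemma. \qed

\smallskip
With Section~\ref{red}, this gives the upper bound in Theorem~\ref{T2}(a).

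\subsection{Very fine grids}

When $N>m$ there is no time to walk. Instead we jump to an edge on which Labeler
accepts both possible directions of the error. The use of adjacent sites with
opposite labels is familiar from~\cite{Fos,ACRS}, where the labels are the signs
of past errors. Our labels are Labeler's answers to hypothetical requests.

\begin{lemma}\label{jump}
Let $h$ be a positive integer with $h^2\le m$, and let
$s=\lfloor m/h^2\rfloor+1$. There is an algorithm that uses at most $s$ edges
and satisfies, for $t\le m$,
$$
\|\mu_t\|_1\le h^2\,\opt(N,s)+3m/h+2h^2+2m/N .
$$
\end{lemma}
{\it Proof.} We work in phases, each on one edge. Let $Z$ be the sum of the
residuals so far in the phase. Use $\lambda=\phi(Z)=\min\{1,Z_+/h\}$, and end
the phase when $|Z|\ge h^2$. A complete phase has at least $h^2$ steps, so there
are at most $s$ phases.

The function $\Phi(Z)=\int_0^Z\phi$ satisfies
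$$
|\Phi(Z+r)-\Phi(Z)-\phi(Z)r|\le1/(2h),\qquad|\Phi(Z)-Z_+|\le h/2 .
$$
Hence, after $L$ steps of a phase, its contributions to the left and right sites
differ from $(\min\{Z,0\},\max\{Z,0\})$ by at most $L/h+h$ in the $\ell_1$ norm.

So a complete phase contributes either $h^2$ to its right site (a {\it positive
chip}) or $-h^2$ to its left site (a {\it negative chip}), with error at most
$L/h+h+1\le3L/h$. An incomplete phase contributes at most $2h^2+L/h$ in norm.
Thus $\mu_t$ is the sum of the chips and a vector $e$ with
$\|e\|_1\le3m/h+2h^2$.

Only negative chips reach site $0$, so $-m/N\le\mu_t(0)\le e(0)$. Site $N$ is
symmetric. We may therefore discard the chips on these two sites at a cost of
$2m/N$. Opposite chips on an inner site cancel.

It remains to choose the edges. Take a board whose cells are the inner sites,
with Labeler playing optimally for $s$ requests. We maintain three properties:
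each site has at most one chip; positive chips lie to the left of negative ones;
and each chip lies on a cell that carries its sign. They imply that there are at
most $\opt(N,s)$ chips.

Let $v_+$ be the site of the rightmost positive chip, or $0$ if there is none.
Let $v_-$ be the site of the leftmost negative chip, or $N$ if there is none.
Label $v_+$ with a minus and $v_-$ with a plus. Label each site strictly between
them with the sign in its cell or, if the cell is empty, with the sign Labeler
would write if it were requested now. Some edge between $v_+$ and $v_-$ has a
minus on its left and a plus on its right. Use it for the next phase.

The new chip agrees with the label of its site. If the site is $v_+$ or $v_-$,
the chip cancels or is discarded. Otherwise it lies in the gap, and we request
its cell if that cell is empty. The request can erase only minuses on the left
and pluses on the right, and none of these lies under a chip. All three
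properties are preserved. \qed

\smallskip
We now deduce the upper bound in Theorem~\ref{T2}(b). Let $\log\Lambda\ge8$ and
$g=m^{1/\log\Lambda}$. If $g<2$, the bound is trivial. Otherwise take
$h=\lceil g\rceil\le g^2$. Then $h^2\le\sqrt m\le m/h$ and
$m^{1-4/\log\Lambda}\le s\le m$. Hence $a=\log s/\log N$ lies in
$[1/(2\Lambda),1/\Lambda]$. For large $\Lambda$, facts (F1) and (F3) of the
Appendix give
$$
h^2\opt(N,s)\le2h^2s^{b(a)/a}\le4m\,s^{-(1-\epsilon/2)/\log\Lambda}
\le4m^{1-(1-\epsilon)/\log\Lambda}.
$$
The other terms in Lemma~\ref{jump} and in (\ref{basic}) are $O(m/g)$.

For a given sequence, the pairs $(\tilde p_i,x_i)$ lie in a nonrandom set of
size at most $4Ms\le8n/h^2$. Apply (\ref{hoef}) to each of its subsets. With
probability at least $1-\delta$, all the sums ${\cal E}_t(I)$ are within
$2n/h+\sqrt{n\ln(2/\delta)}$ of their means. This proves the uniform statement.

\subsection{Coarse grids}

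For part (c), take the forecaster from (F4) and feed it independent bits with
means $S_i$. Let $\pi_i'$ be the unconditional law of its $i$th forecast, which
depends only on the earlier outcomes. By Jensen's inequality, the signed measure
$\sum_{i\le t}(S_i-u)\pi'_i(du)$ has total variation
$O(t^{\gamma+\epsilon})$.

Keep one such forecaster for each edge. On edge $j$, let $\pi_i$ be the image of
$\pi'_i$ under the projection $u\mapsto u^*$ onto $[(j-1)/N,j/N]$. Write
$S_i-u^*=(S_i-u)+(u-u^*)$. The first term contributes the image of the measure
above, and projection does not increase total variation. The second term puts a
mass in $[-1,0]$ on the left site and a mass in $[0,1]$ on the right site.

Collect the latter masses in balances $G(v)$. Since $G(0)=G(N)=0$, we can always
choose an edge with $G(j-1)\ge0\ge G(j)$, and this keeps $|G(v)|\le1$. If edge
$j$ is used $m_j$ times, then
$$
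|E{\cal E}_t(I)|\le N+O\Big(m^\epsilon\sum_jm_j^{\gamma}\Big)
=O(m^{\gamma+\epsilon}N^{1-\gamma})
$$
for $N\le m$. For $N>m$ the claimed bound is trivial.

\subsection{Real signals and the infinite horizon}

Let $K\ge2$. Round a signal coordinate $x\le1/2$ down to a multiple $\hat x$ of
$1/K$. Put $\tilde x=1$ with probability $(x-\hat x)/(1-\hat x)$, and
$\tilde x=\hat x$ otherwise. For $x>1/2$ use the mirror construction. Then
$$
|\hat x-x|\le1/K,\quad E\tilde x=x,\quad\Var(\tilde x)\le1/K,\quad
\Pr\{\tilde x\ne\hat x\}\le2/K .
$$
Treat the coordinates independently. Our algorithms receive $\hat x_i$, which
takes $(K+1)^k$ values. Replacing $\hat x_i$ by $\tilde x_i$ in a checking rule
changes the $i$th summand by at most $1$, and only on an event of probability at
most $2k/K$.\footnote{In~\cite{TV} signals are rounded to neighboring grid
points. Our $\tilde x$ obeys the variance bound of Lemma 1 there, but may be far
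from $x$ with small probability. If closeness matters more than an exact mean,
one uses $\hat x$ itself.}

\smallskip
\noindent{\it Proof of Theorem~\ref{T1}(i).} Divide time into blocks of lengths
$4^u$, $u\ge1$. In block $u$ use Theorem~\ref{T2}(b) with $\epsilon=1/2$,
$M=m=2^u$ and
$$
N=\big\lceil\max\{1/\Delta_{2\cdot4^u},\,m^{\Lambda_0}\}\big\rceil .
$$
The block ends before step $2\cdot4^u$, so the precision is as required. Choose
$K_u\to\infty$ with $(K_u+1)^k\le2^u$ for all large $u$. Finitely many initial
blocks do not matter.

By (\ref{cond}), $\log\Lambda\le\log\log N=o(u)$, and so
$m^{-1/(2\log\Lambda)}\to0$. Take $\delta=2^{-u}$. By the Borel--Cantelli lemma,
almost surely the partial sums inside block $u$ are $o(4^u)$, uniformly over all
rules. Summing over blocks proves the claim with $\hat x_i$ in place of
$\tilde x_i$. By the strong law of large numbers, the steps with
$\tilde x_i\ne\hat x_i$ almost surely have density zero. \qed

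\smallskip
In~\cite{TV} one mesh serves for both forecasts and signals, and the rounding
error $\Delta n$ is part of the cost. Theorem~\ref{T2}(a) settles the exponent
of this problem.

\begin{corollary}\label{cor}
Fix $k$ and put $e_k=1-1/(k+2+\theta)$. Then
$$
\min_N\big\{R(n,(N+1)^k,1/N)+n/N\big\}=n^{e_k+o(1)} .
$$
With $K=N=\lceil n^{1-e_k}\rceil$, the algorithm of Lemma~\ref{walk} satisfies,
for each sequence and each rule, with probability at least $1-\delta$,
$$
\Big|\sum_{i=1}^nI(\tilde p_i,\tilde x_i)(S_i-\tilde p_i)\Big|\le
C_k\,n^{e_k}\log^2n+\sqrt{n\ln(2/\delta)}\qquad(n\ge2).
$$
The same holds with $\hat x_i$ in place of $\tilde x_i$.
\end{corollary}
{\it Proof.} For this $N$ and $M=(N+1)^k$, the ratio $n/M$ has order
$N^{2+\theta}$. With $m=\lceil n/M\rceil$, every term of the upper bound in
Theorem~\ref{T2}(a) is $O((n/N)\log^2n)$. So is the expected cost $2kn/N$ of
passing to $\tilde x_i$. Now apply (\ref{hoef}).

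With $m=\lfloor n/M\rfloor$, the lower bound in Theorem~\ref{T2}(a) gives
$R\ge n^{e_k-o(1)}$. For larger $N$ the value $R$ can only grow. For smaller $N$
we have $n/N\ge n^{e_k}$. \qed

\smallskip
In particular $e_0<0.631$ and $e_1<0.7305$, against $2/3$ and $3/4$ from
(\ref{old}).

\section{Limits of fine rounding}\label{lower}

For one signal value, consider the signed measure
$\nu_t(du)=\sum_{i\le t}(S_i-u)\pi_i(du)$, and let $\|\nu_t\|$ be its total
variation. Since $\pi_i$ is a function of the past outcomes, we may choose $S_i$
after seeing $\pi_i$ and still obtain a fixed sequence.

Suppose we can force $\|\nu\|\ge D$ within $m$ steps against every algorithm. Do
this for the $M$ signal values in turn, and take as the rule one of the two sets
of the Hahn decomposition. This gives
\begin{equation}\label{hahn}
R\ge MD/2 .
\end{equation}

\subsection{Moderately fine grids}

We simulate Pointer in epochs, as in~\cite{QV,DDF}. The new point is that the
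precision of the forecaster lets us create an error $W$ in a prescribed cell in
$O(W^2)$ steps on average, however narrow the cell is.

\begin{lemma}\label{low1}
Let $N'=\lfloor N/15\rfloor\ge1$ and $s,W\ge1$. Against precision $1/N$ one can
force $\|\nu\|\ge W\opt(N',s)$ within $324\,sW^2$ steps.
\end{lemma}
{\it Proof.} Identify the cells with $N'$ equal subintervals of $[1/3,2/3)$, and
let Pointer play optimally. Suppose he requests the interval $J$, with midpoint
$z$. Let $A$ and $B$ be the parts of $[0,1]$ to the left and to the right of
$J$, and let $\nu_0$ be the current measure.

During the epoch, put $\lambda=\pi_i([z,1])$ and choose $S_i\in\{0,1\}$ as
follows. If $\lambda=0$, take $S_i=1$. If $\lambda=1$, take $S_i=0$. Otherwise
take $S_i=1$ exactly when $1-2\lambda+\nu(J)/(2W)\ge0$. In this last case
$\pi_i$ is supported within $2/N$ of $z$, and hence in $J$. So $\nu$ only
increases on $A$ and only decreases on $B$. Define
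$$
P=\nu^+(A\cup J)-\nu_0^+(A),\qquad Q=\nu^-(B\cup J)-\nu_0^-(B).
$$
End the epoch, possibly at once, when $P\ge W$ or $Q\ge W$. Answer Pointer with
a plus if $P\ge W$ and with a minus otherwise, erasing every sign that may be
erased.

If a plus survives, all later requests lie to its right, so $\nu$ never again
decreases on its set $A\cup J$. Taking the surviving pluses from left to right,
we see that each adds at least $W$ to the final mass of $\nu^+$. The same holds
for minuses and $\nu^-$. Hence finally $\|\nu\|\ge W\opt(N',s)$.

To count the steps of an epoch, consider
$$
\Psi=\nu([0,z))-\nu([z,1])+\nu(J)^2/(4W).
$$
Before each step $|\nu(J)|<W$, and the residual satisfies $|r|\ge1/3$. If
$\lambda\in\{0,1\}$, the linear part of $\Psi$ grows by $|r|$ and the quadratic
part falls by at most $|r|/2$. Otherwise $\Psi$ changes by
$$
r\Big(1-2\lambda+\frac{\nu(J)}{2W}\Big)+\frac{r^2}{4W}
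+E\big[\sg(z-\tilde p_i)(p_i-\tilde p_i)\big],
$$
where $\sg(u)=1$ for $u>0$ and $\sg(u)=-1$ otherwise. The first term is
nonnegative by the choice of $S_i$. The last is the covariance of two
nonincreasing functions of $\tilde p_i$, so it is nonnegative too. Thus every
step raises $\Psi$ by at least $1/(36W)$.

Consider an epoch with at least one step, and let $\rho$ be the decrease of
$\nu^-(A)+\nu^+(B)$ during it. Initially $|\nu_0|(J)<2W$. At the end
$P+Q\le3W$ and $|\nu(J)|\le2W$. So $\Psi$ grows by at most
$(P+Q)+\rho+2W+W\le6W+\rho$, while $\|\nu\|$ grows by at most $3W-\rho$.

Since $\|\nu\|$ starts at zero and stays nonnegative, the numbers $\rho$ sum to
at most $3sW$. The total number of steps is therefore at most $36W\cdot9sW$.
\qed

\smallskip
Since $b\le1$, $b(0)=0$ and $\theta>0$, the maximum defining $\theta$ is
attained in $(0,2-\theta]$. By continuity there is $a<2-\theta$ with
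$2b(a)-a>\theta-\epsilon/2$. Take $s=\lfloor(N')^a\rfloor$ and
$W=\lfloor\sqrt{m/(324s)}\rfloor$. If $m\ge N^{2-\theta}$ and $N$ is large, then
$W\ge1$ and $W\opt(N',s)\ge2\sqrt{mN^{\theta-\epsilon}}$. By (\ref{hahn}), this
completes the proof of Theorem~\ref{T2}(a).

\subsection{Very fine grids}

Here we compare the forecasts with random thresholds. They follow the tree
pattern of~\cite{QV,DDF} (see also~\cite{Chen}): first the middle of an
interval, then a random side. We add a random test function that gains at every
step, wherever the forecast lies. Put $q_j=1/(5\cdot2^j-1)$.

\begin{lemma}\label{tree}
For every interval $J$ and all integers $d,j\ge0$ there are a number
$T\ge\binom dj$, random points $z_1,\dots,z_T\in J$ and a random Borel function
$f:J\to[-1,1]$ with the following properties. Given $z_1,\dots,z_{t-1}$, the
point $z_t$ has density at most $3^d/|J|$. For all $u\in J$ and $t\le T$,
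$$
|Ef(u)|\le1/4,\qquad E[f(u)\,\sg(z_t-u)\mid z_1,\dots,z_{t-1}]\ge q_j .
$$
\end{lemma}
{\it Proof.} If $d=0$ or $j=0$, take $T=1$, a uniform point $z_1$, and
$f(u)=\sg(z_1-u)/4$.

Otherwise cut $J$ into thirds. First list the points of the $(d-1,j-1)$
construction on the middle third, and let $f'$ be its function. Then draw a fair
sign $\xi$. List the points of the $(d-1,j)$ construction on the right third if
$\xi=1$, and on the left third if $\xi=-1$. Let $f''$ be its function. Each
stage uses fresh randomness. The bounds on $T$ and on the densities follow by
induction.

For $u$ in an outer third, let $\bar f(u)$ be the mean of $f''(u)$ given that
this third is chosen. Put $c=1/(2+q_{j-1})$, so that $cq_{j-1}=1-2c=q_j$. Define
$$
f=\begin{cases}
cf'+(1-c)\xi&\text{on the middle third,}\\
f''&\text{on the chosen third,}\\
\xi/2-\bar f&\text{on the remaining third.}
\end{cases}
$$
Then $|f|\le1$. The mean of $f$ is $1/4$ on the left third, $-1/4$ on the right
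third, and $cEf'$ in the middle.

While the points lie in the middle third, the conditional expectation in the
lemma is $1/4$ on the outer thirds and at least $cq_{j-1}$ in the middle. For
the later points, condition on $\xi$ as well. On the chosen third the induction
hypothesis applies. Elsewhere $\sg(z_t-u)=\xi$, and $\xi f(u)$ is at least
$1-2c$ in the middle and at least $1/4$ on the remaining third. All these bounds
are at least $q_j$. \qed

\begin{lemma}\label{low2}
Let $0<\tau\le q_j/8$ and $J=[1/2-\tau,1/2)$. Suppose that an algorithm always
satisfies $E|\tilde p_i-p_i|\le3^{-d}\tau^2$ during a stretch of
$L\le\binom dj$ steps. Then there are binary outcomes for this stretch and a
Borel function $f:[0,1]\to[-1,1]$, equal to $1$ left of $J$ and to $-1$ right of
$J$, such that over the stretch
$$
\sum_iE\,f(\tilde p_i)(S_i-\tilde p_i)\ge q_jL/4 .
$$
\end{lemma}
{\it Proof.} Use Lemma~\ref{tree}, extend $f$ as stated, and number the steps
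from $1$. Put $S_i=1$ if $p_i<z_i$, and $S_i=0$ otherwise. Then
$$
S_i-\tilde p_i=\tfrac12\,\sg(z_i-p_i)+(\tfrac12-\tilde p_i).
$$
We have $f(u)(1/2-u)\ge-\tau$ for all $u$, and $f(u)\,\sg(z_i-u)=1$ outside $J$.

Given the earlier thresholds, $p_i$ is fixed and $\tilde p_i$ is independent of
$(f,z_i)$. So $z_i$ separates $p_i$ from $\tilde p_i$ with probability at most
$(3^d/\tau)\cdot3^{-d}\tau^2=\tau$. Each summand therefore has mean at least
$q_j/2-2\tau\ge q_j/4$. Fix values of $f$ and of the thresholds for which the
sum is at least its mean. \qed

\smallskip
For the lower bound in Theorem~\ref{T2}(b), take
$$
j=\Big\lceil\frac{(1+\epsilon)\log m}{\log\Lambda}\Big\rceil,\qquad
d=j\lceil\Lambda^{1/(1+\epsilon)}\rceil,\qquad\tau=q_j/8 .
$$
Then $\binom dj\ge(d/j)^j\ge m$. For large $\Lambda$ we have $j\le3\log m$, and
so
$$
\log(3^d/\tau^2)\le15d\le45\lceil\Lambda^{1/(1+\epsilon)}\rceil\log m\le\log N .
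$$
Lemma~\ref{low2} and (\ref{hahn}) give
$R\ge q_jn/8\ge n\,m^{-(1+\epsilon)/\log\Lambda}/80$. Theorem~\ref{T2} is
proved.

\smallskip
\noindent{\it Proof of Theorem~\ref{T1}(ii).} Keep the signal constant. There is
$c>0$ with $\log(1/\Delta_n)\ge n^c$ for infinitely many $n$. Fix
$j=\lceil3/c\rceil$ and $H=\lceil8/q_j\rceil$. Choose such indices
$n_1,n_2,\dots$ with $n_{u+1}>t_u:=(H+1)n_u$. Put
$$
d_u=\lceil n_u^{c/2}\rceil,\qquad\tau_u=3^{-d_u},\qquad J_u=[1/2-\tau_u,1/2).
$$
If $n_1$ is large, then $\binom{d_u}j\ge Hn_u$, $\tau_u\le q_j/8$ and
$\Delta_{n_u}\le3^{-d_u}\tau_u^2$ for all $u$. Since
$E|\tilde p_i-p_i|\le\Delta_i$, we can apply Lemma~\ref{low2} successively to
the stretches $n_u<i\le t_u$. Use zero outcomes elsewhere. The resulting
functions $f_u$ and the measures $\sigma_u=\nu_{t_u}/t_u$ satisfy
\begin{equation}\label{gap}
\int f_u\,d\sigma_u\ge\frac{q_jHn_u/4-n_u}{t_u}\ge\frac1{H+1}.
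\end{equation}

Suppose that (\ref{cal}) holds almost surely for each rule that ignores the
signals. By bounded convergence, $\sigma_u(B)\to0$ for every Borel set $B$. By
the Vitali--Hahn--Saks theorem, the measures $\sigma_u$ are then uniformly
absolutely continuous with respect to the finite measure
$\sum_u2^{-u}|\sigma_u|$. The sets $J_u$ decrease to the empty set, so
$|\sigma_u|(J_u)\to0$. Consequently
$$
\int f_u\,d\sigma_u\le\sigma_u([0,\tfrac12))-\sigma_u([\tfrac12,1])
+2|\sigma_u|(J_u)\to0,
$$
which contradicts (\ref{gap}). \qed

\section{Application to trading for a rise}\label{trade}

Let $S_0,S_1,\dots\in[0,1]$ be the prices of a stock, and take $x_i=S_{i-1}$ as
the signal. As in~\cite{TV}, {\it Speculator} fixes a margin $\epsilon>0$, which
{\it Forecaster} need not know. He holds one share during step $i$ if
$\tilde p_i>\hat x_i+\epsilon$. Let $I_i$ be the indicator of this event, and
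let $L_n=\sum_{i\le n}I_i$ be the number of trades. His gain is
$$
{\cal K}_n=\sum_{i=1}^nI_i(\tilde p_i-\hat x_i)
+\sum_{i=1}^nI_i(\hat x_i-S_{i-1})+\sum_{i=1}^nI_i(S_i-\tilde p_i).
$$
Use Corollary~\ref{cor} with $k=1$. The first sum is at least $\epsilon L_n$ and
the second is at least $-n^{e_1}$. The corollary bounds the third. Since
$e_1<0.7305$, we obtain the following.

\begin{proposition}
For every horizon $n$, every price sequence and every margin $\epsilon>0$, with
probability at least $1-\delta$,
$$
{\cal K}_n\ge\epsilon L_n-Cn^{0.731}-\sqrt{n\ln(2/\delta)},
$$
where $C$ is an absolute constant.
\end{proposition}

Thus a number of trades of order $n^{0.731}/\epsilon$ ensures a gain. The
corresponding condition in~\cite{TV} has an exponent above $3/4$.

\section{Conclusion}

The precision $1/n$ is not a barrier for almost deterministic calibration. The
true threshold is $\Delta_n=2^{-n^{o(1)}}$. For a common grid on forecasts and
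signals, the optimal exponent is $1-1/(k+2+\theta)$.

Several questions remain. The value of $\theta$ is unknown, and we do not
improve the bounds on the unrestricted exponent $\gamma$. For a fixed $\Lambda$
outside $[1/(2+\theta),1/(2-\theta)]$ our bounds do not determine the exact
exponent. Our algorithms call an optimal Labeler, which can be computed by
backward induction, and we make no claim about their running time.

\appendix
\section{Appendix}

\subsection{Known bounds for the sign preservation game}\label{game}

We use the following results. The numerical bounds in (F2) enter only the
estimates of $\theta$.
\begin{itemize}
\item[(F1)] The limit $b(a)$ exists and is continuous, with
$0\le b(a)\le\min\{1,a\}$. For all $N\ge2$ and $a\ge0$,
$\opt(N,\lfloor N^a\rfloor)\le2N^{b(a)}$ \cite[Section 3.1]{Zou}.
\item[(F2)] $\gamma=\max_{a\ge0}(1+b(a))/(2+a)$ and $b(1)>0.709$
\cite[Theorems 1 and 2]{Zou}. Also $\gamma\le200/329$~\cite{Noa}.
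\item[(F3)] $a-b(a)\sim a/\log(1/a)$ as $a\downarrow0$ \cite[Theorem 4]{Zou}.
\item[(F4)] There is a randomized forecaster, not given the horizon, whose
forecasts $P_i$ satisfy
$E\sum_p|\sum_{i\le t:\,P_i=p}(y_i-p)|\le t^{\gamma+o(1)}$ uniformly over binary
sequences $y_1,y_2,\dots$~\cite{Noa}.
\end{itemize}
The maximum defining $\theta$ exists, because $2b(a)-a$ is continuous, vanishes
at $0$ and is negative for $a>2$. Taking $a=\log s/\log N$ in (F1) gives
(\ref{theta}).

By (F2), $\theta\ge2b(1)-1>0.418$. Also $a\ge(1+b(a))/\gamma-2$ and
$\gamma\ge1/2$. Therefore
$$
2b(a)-a\le(2-1/\gamma)(1+b(a))\le4-2/\gamma\le0.71 .
$$

\subsection{Large deviation inequality}

Let $V_1,\dots,V_n$ be independent, each with values in an interval of length
$1$. The maximal form of Hoeffding's inequality~\cite{Hoe} states that
\begin{equation}\label{hoef}
\Pr\Big\{\max_{t\le n}\Big|\sum_{i=1}^t(V_i-EV_i)\Big|>w\Big\}\le2e^{-2w^2/n}.
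\end{equation}
It applies to our calibration sums, whose $i$th summand lies in $[S_i-1,S_i]$.

\end{document}
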